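# How Many Samples Does the Cross-Entropy Method Need? A Finite-Population Analysis of Premature Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-entropy method optimizes a black-box function by repeatedly refitting a Gaussian to the best of its own samples. With too few samples per generation, the Gaussian contracts around a point that is not optimal. Empirical rules for this family of algorithms prescribe a population of order $n^{3/2}$ in dimension $n$, although order $n$ samples suffice to estimate a covariance matrix. We prove that $n^{3/2}$ is the correct order on well-conditioned convex quadratics. Below it, the method stalls with high probability, even when started at the optimum. Above it, a sufficiently wide initial Gaussian converges linearly for exponentially many generations. More generally, for covariance blocks of size $d$ the threshold is $d\sqrt n$, up to constants when $d\ge\log n$ and up to a logarithm otherwise. As a consequence, the full-covariance method with the best population size needs $\Theta(n^2\log(1/\varepsilon))$ evaluations to reach accuracy $\varepsilon$.

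## 1 Introduction

The cross-entropy method (CEM) of Rubinstein (1999) is a standard tool for policy search (Szita & Lőrincz, 2006) and for planning with learned models (Chua et al., 2018). Each generation draws $N$ points from a Gaussian, keeps a fixed fraction of *elites* with the best objective values, and refits the Gaussian to them. In evolutionary computation, essentially the same algorithm is called EMNA (Larrañaga & Lozano, 2002). Its best-known failure is *premature convergence*, in which the covariance vanishes before the mean reaches the optimum. Small populations make this failure more likely (Hansen, 2016).

The population size is therefore set by experiment. For AMaLGaM, a variant with additional safeguards, the guidelines are $17+3n^{1.5}$ samples with a full covariance matrix and $10n^{0.5}$ with a diagonal one (Bosman et al., 2013). Zhang et al. (2026) report that related algorithms fail on a single-funnel objective in dimension 30 even with about 100 elites. The accuracy of a single fit does not explain these exponents: with $n^{1.4}$ elites, each covariance estimate has vanishing relative error in operator norm.

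In this paper, we determine how the population must grow with the dimension. We allow block-diagonal covariances with blocks of size $d$, which includes the full model ($d=n$) and the diagonal model ($d=1$). There are two regimes:

- *Small Population:* when $N\ll d\sqrt n$, refitting errors accumulate faster than selection removes them, and the method stalls.
- *Large Population:* when $N\gg (d+\log n)\sqrt n$, the optimum stays within reach of the search distribution, and the error shrinks by a constant factor every $\sqrt n$ generations.

The threshold balances two rates. Refitting inflates the squared Mahalanobis distance to the optimum at rate $d/N$. Selection can reduce it only at an average rate of order $1/\sqrt n$. The main difficulty is to make the second statement useful when the covariance degenerates, because selection is then much stronger in some directions.

**Related work:** Classical guarantees for CEM concern discrete domains (Costa et al., 2007) or modified algorithms with growing sample sizes (Hu et al., 2007). Infinite-population analyses show that a narrow Gaussian cannot travel far down a slope (Grahl et al., 2005). They also show that natural-gradient variants learn the inverse Hessian of a quadratic (Akimoto, 2012; Beyer, 2014). Gissler (2024) proves linear convergence of CMA-ES in fixed dimension. Beh et al. (2023) give polynomial sample bounds for a fixed number of cross-entropy iterations in rare-event estimation. To our knowledge, no previous result identifies the population size that Gaussian CEM needs for optimization in high dimension.

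The closest results concern product distributions on bit strings. There, balancing selection against sampling noise gives population sizes near $\sqrt n$ (Harik et al., 1999; Sudholt & Witt, 2019; Doerr & Zheng, 2020). We use the same principle, but coordinatewise arguments do not apply to a rotating covariance matrix.

One step of our proof comes from the study of models trained on their own output. Refitting to $\mu$ samples multiplies the expected dispersion by $1-1/\mu$. Seddik et al. (2024) sum this geometric decay to bound the collapse time of categorical models, and Shumailov et al. (2023) study the Gaussian recursion. We use the decay to bound how far the search can still move.

Section 2 defines the algorithm, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Theoretical Setup

### 2.1 Objective and Search Distribution

Partition the $n$ coordinates into $b=n/d$ blocks of size $d$. A subscript $J$ denotes restriction to block $J$. We minimize

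$$f(x)=(x-x^\star)^\top A(x-x^\star),$$

where $A$ is positive definite and block-diagonal. For $d=n$, this is an arbitrary strictly convex quadratic. The algorithm uses only ranks, so it behaves identically on any strictly increasing transformation of $f$.

At generation $t$ the search distribution is $\mathcal N(m_t,\Sigma_t)$, with $\Sigma_t$ positive definite and block-diagonal. Let $\sigma^2$ and $\kappa$ be the largest eigenvalue and the condition number of $A^{1/2}\Sigma_0A^{1/2}$.

### 2.2 Selection and Refitting

Fix an elite fraction $\rho\in(0,1)$ and a smoothing parameter $\alpha\in(0,1]$. Each generation draws $N=\lceil\mu/\rho\rceil$ independent samples and keeps the $\mu$ best, denoted $x_1,\dots,x_\mu$. With

$$\hat m=\frac1\mu\sum_{i=1}^\mu x_i,\qquad \hat\Sigma=\frac1\mu\sum_{i=1}^\mu(x_i-\hat m)(x_i-\hat m)^\top,$$

the update is

$$m_{t+1}=(1-\alpha)m_t+\alpha\hat m,\qquad \Sigma_{t+1,J}=(1-\alpha)\Sigma_{t,J}+\alpha\hat\Sigma_J .$$

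The choice $\alpha=1$ is plain maximum-likelihood refitting.

Throughout, $c$ and $C$ denote positive constants that depend only on $\rho$ and $\alpha$ and may change between occurrences. We assume that $n$ is sufficiently large and that

$$\mu\ge\max\{2d,\log^2 n\},\qquad \kappa\le e^n. \tag{1}$$

The first condition excludes populations that are too small for even a single reliable fit.

**Definition 1 (Stalling).** A run *stalls at level $\varepsilon$* if every sample it ever draws, and every mean $m_t$ with $t\ge1$, has objective value at least $\varepsilon\sigma^2$.

## 3 Main Results

Both regimes are governed by the squared Mahalanobis distances to the optimum,

$$q_{t,J}=(m_t-x^\star)_J^\top\,\Sigma_{t,J}^{-1}\,(m_t-x^\star)_J .$$

While they are small, contraction of the covariance forces progress. Once one of them is very large, the optimum is out of reach.

### 3.1 *Small Population:* Stalling from every starting point

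**Theorem 1 (Premature Convergence).** *There are constants $c,C$ such that, if*

$$\mu\le c\,d\sqrt n,$$

*then for every initial mean $m_0$, the run stalls at level $(n\kappa)^{-C}$ with probability at least $1-C/n$.*

We draw three observations from Theorem 1.

- *Effect of the initial mean:* The result includes $A=\Sigma_0=I$ and $m_0=x^\star$. The failure is therefore distinct from the known inability of CEM to descend a long slope.
- *Effect of the block size:* With a full covariance matrix, the method fails throughout the range $n\ll\mu\ll n^{3/2}$, where each individual fit is accurate.
- *Effect of the number of generations:* The proof shows that the optimum is lost within $O((\mu/d)\log(n\kappa))$ generations. Running longer, or returning the best sample ever seen, does not help.

We also bound the speed of progress for every population size.

**Proposition 1 (Speed Limit).** *Let $\nu=n^{-1/2}+d/\mu$ and $T\ge1$. With probability at least $1-C/n-2Te^{-c\mu}$, all samples of the first $T$ generations and the means $m_1,\dots,m_T$ have objective value at least*

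$$\frac{\sigma^2e^{-C\nu T}}{\kappa\,(nNT)^3}.$$

### 3.2 *Large Population:* Linear convergence

We now assume that the initial Gaussian is wide relative to its distance from the optimum. Given a bound on that distance, this can be arranged by scaling $\Sigma_0$, which leaves $\kappa$ unchanged.

**Theorem 2 (Linear Convergence).** *There are constants $c,C$ with the following property. Suppose that*

$$\max_J q_{0,J}\le c,\qquad \mu\ge C\,d\sqrt n\,\log(2\kappa).$$

*For every $T\ge1$, with probability at least*

$$1-CnT\exp\left(-\frac{c\mu}{\sqrt n\log(2\kappa)}\right),$$

*the following statements hold.*

1. *For all $t\le T$, we have $f(m_t)+\operatorname{tr}(A\Sigma_t)\le Cn\sigma^2e^{-ct/\sqrt n}$.*
2. *For $C\sqrt n\log(2\kappa)\le t\le T$, the condition number of $A^{1/2}\Sigma_tA^{1/2}$ is at most $C$.*

For bounded $\kappa$ and $d\ge\log n$, Theorems 1 and 2 match up to constants. In particular, with a full covariance matrix, a population of order $n^{3/2}$ sustains convergence for $e^{\Omega(n)}$ generations. With a diagonal covariance, the population needed over a polynomial horizon lies between order $\sqrt n$ and order $\sqrt n\log n$.

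**Corollary 1 (Evaluation Complexity).** *Let $\kappa=O(1)$ and $d\ge\log^2n$, and initialize as in Theorem 2. For $e^{-n}\le\varepsilon\le n^{-C}$, consider the number of evaluations needed to reach $f(m_t)\le\varepsilon\sigma^2$ for some $t\ge1$ with probability at least $1/2$. Minimized over all populations satisfying (1), this number is*

$$\Theta\big(dn\log(1/\varepsilon)\big).$$

For comparison, the isotropic $(1+1)$ evolution strategy needs $\Theta(n\log(1/\varepsilon))$ evaluations on the sphere (Akimoto et al., 2018). Full-covariance CEM pays an additional factor $n$, even when its initial covariance has the ideal shape.

## 4 Discussions & Conclusion

Gaussian CEM needs about $\sqrt n$ times more samples per generation than a single covariance estimate does. Selection takes about $\sqrt n$ generations to correct an error, so the errors of that many fits must be small together. The resulting exponents, $3/2$ for full covariances and $1/2$ for diagonal ones, agree with the empirical guidelines.

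Our results concern quadratic objectives and fixed $\rho$ and $\alpha$. They do not cover the variance scaling in AMaLGaM or the step-size control in CMA-ES. We have not determined the leading constant of the threshold, whether the factor $\log(2\kappa)$ is necessary, or whether the factor $\log n$ for diagonal models can be removed.

## References

- Y. Akimoto. Analysis of a natural gradient algorithm on monotonic convex-quadratic-composite functions. *GECCO*, 2012.
- Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. *GECCO*, 2018.
- J. Beh, Y. Shadmi, F. Simatos. Insight from the Kullback–Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension. arXiv preprint, 2023.
- H.-G. Beyer. Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. *Evolutionary Computation*, 2014.
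- P. Bosman, J. Grahl, D. Thierens. Benchmarking parameter-free AMaLGaM on functions with and without noise. *Evolutionary Computation*, 2013.
- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.
- K. Chua, R. Calandra, R. McAllister, S. Levine. Deep reinforcement learning in a handful of trials using probabilistic dynamics models. *NeurIPS*, 2018.
- A. Costa, O. Jones, D. Kroese. Convergence properties of the cross-entropy method for discrete optimization. *Operations Research Letters*, 2007.
- B. Doerr, W. Zheng. Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 2020.
- A. Gissler. *Linear convergence of evolution strategies with covariance matrix adaptation*. PhD thesis, 2024.
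- J. Grahl, S. Minner, F. Rothlauf. Behaviour of UMDAc with truncation selection on monotonous functions. *IEEE CEC*, 2005.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- N. Hansen. The CMA evolution strategy: a tutorial. arXiv:1604.00772, 2016.
- G. Harik, E. Cantú-Paz, D. Goldberg, B. Miller. The gambler's ruin problem, genetic algorithms, and the sizing of populations. *Evolutionary Computation*, 1999.
- J. Hu, M. Fu, S. Marcus. A model reference adaptive search method for global optimization. *Operations Research*, 2007.
- G. Judge, M. Bock. *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics*. North-Holland, 1978.
- P. Larrañaga, J. Lozano (eds.). *Estimation of Distribution Algorithms*. Kluwer, 2002.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
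- R. Rubinstein. The cross-entropy method for combinatorial and continuous optimization. *Methodology and Computing in Applied Probability*, 1999.
- M. E. A. Seddik, S.-W. Chen, S. Hayou, P. Youssef, M. Debbah. How bad is training on synthetic data? A statistical analysis of language model collapse. arXiv:2404.05090, 2024.
- I. Shumailov et al. The curse of recursion: training on generated data makes models forget. arXiv:2305.17493, 2023.
- D. Sudholt, C. Witt. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica*, 2019.
- I. Szita, A. Lőrincz. Learning Tetris using the noisy cross-entropy method. *Neural Computation*, 2006.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Zhang, T. Qian, H. Ding, W.-J. Yu, X.-F. Liu, J.-Y. Li. MF-EDA: joining membership functions to adapt the number of distributions in Gaussian EDAs. arXiv:2611.30436, 2026.

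## Appendix A: Technical Lemmas

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We use four standard facts.

**(F1)** Marginals of log-concave functions are log-concave. A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp & Lieb, 1976). A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ (Lovász & Vempala, 2007).

**(F2)** If $P$ is a polynomial of degree at most two in Gaussian variables, with standard deviation $s>0$, then $\Pr(|P-y|\le\epsilon s)\le C\sqrt\epsilon$ for all $y$ and $\epsilon>0$ (Carbery & Wright, 2001).

**(F3)** Let $z_1,\dots,z_\mu\in\mathbb R^k$ be i.i.d. with bounded sub-Gaussian norm, and let $B=\mu^{-1}\sum_i(z_iz_i^\top-\mathbb Ez_iz_i^\top)$. For unit $\theta$, $|\lambda|\le c\mu$ and $u>0$,

$$\mathbb Ee^{\lambda\theta^\top B\theta}\le e^{C\lambda^2/\mu},\qquad \Pr(\|B\|>u)\le2\cdot9^ke^{-c\mu\min(u,u^2)}.$$

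In particular, $\mathbb E\|B\|^r\le C(k/\mu)^{r/2}$ for $k\le\mu$ and $1\le r\le8$. Also, the unit sphere of $\mathbb R^k$ has a net of at most $9^k$ points $v$ such that $\|M\|\le2\max_v|v^\top Mv|$ for all symmetric $M$ (Vershynin, 2018, Chapters 2 and 4).

**(F4)** For the empirical covariance of $\mu$ standard Gaussian vectors in dimension $k\le\mu/2$, the smallest eigenvalue is at most $\epsilon$ with probability at most $(30\epsilon)^{\mu/4}$. This follows from Proposition A.3 of Halko et al. (2011), applied to a $k\times(\mu-1)$ Gaussian matrix.

**Lemma 1.** *Let $Q$ be the squared norm of a nondegenerate Gaussian vector, with distribution function $F$ and standard deviation $s$. Suppose $F(R)=p\ge p_0>0$. Then for all $u\ge0$,*

$$F(R-u)\ge p(1-Cu/s).$$

*If also $p\le p_1<1$, then $F(R-u)\le pe^{-cu/s}$. The constants depend only on $p_0$ and $p_1$.*

*Proof.* The set $\{(x,r):|x|^2\le r\}$ is convex, so $F$ is log-concave by (F1). By (F2), $F(R-c_0s)\ge p/2$ for some $c_0>0$. Hence $F(R-u)\ge p\,2^{-u/(c_0s)}$ for $u\le c_0s$. This gives the first claim with $C=1/c_0$, since the claim is trivial for larger $u$.

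For a large constant $K$, Chebyshev's inequality gives $R\ge\mathbb EQ-Ks$ and then $F(R+2Ks)\ge(1+p_1)/2$. By concavity, the slope of $\log F$ to the left of $R$ is at least $c/s$. ∎

## Appendix B: General Results and Proofs

The algorithm commutes with the change of variables $x\mapsto A^{1/2}(x-x^\star)$. We may therefore assume that $f(x)=|x|^2$, with the eigenvalues of $\Sigma_0$ in $[\sigma^2/\kappa,\sigma^2]$.

### B.1 Analysis of One Generation

Consider a step from $(m,\Sigma)$ to $(m',\Sigma')$. For $x\sim\mathcal N(m,\Sigma)$, the variable $Q=|x|^2$ has variance

$$s^2=2\operatorname{tr}\Sigma^2+4m^\top\Sigma m,\qquad\text{so}\qquad\|\Sigma\|\le s,\quad\operatorname{tr}\Sigma\le\sqrt n\,s. \tag{2}$$

Let $R$ be the $(\mu+1)$-th smallest sampled value, and let $p=F(R)$, where $F$ is the distribution function of $Q$. Given $R$, the elites in random order are i.i.d. copies of $x$ conditioned on $Q\le R$. Denote the mean and covariance of this *elite law* by $\tilde m$ and $\tilde\Sigma$, and set

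$$\bar m=(1-\alpha)m+\alpha\tilde m,\qquad\bar\Sigma_J=(1-\alpha)\Sigma_J+\alpha\tilde\Sigma_J .$$

We call the move to $(\bar m,\bar\Sigma)$ *selection*, and the subsequent move to $(m',\Sigma')$ *refitting*. Bars and primes mark quantities evaluated after these moves.

The step is *regular* if $\rho/2\le p\le(1+\rho)/2$. Since $p$ is an order statistic of $N$ uniform variables, a step is irregular with probability at most $2e^{-c\mu}$. Lemmas 2 and 3 are conditional on $R$ at a regular step. In statements about one block we omit $J$, but $s$ always denotes the global quantity in (2).

**Lemma 2 (Selection).** *There is a constant $q_*\in(0,1]$ such that the following hold for every block.*

*(a) We have $c\Sigma\preceq\tilde\Sigma\preceq\bar\Sigma\preceq\Sigma$. If $D_J$ is a fixed $k\times k$ principal minor of $\Sigma_J$ for each $J$, then $\prod_J\bar D_J/D_J\ge e^{-C\sqrt{kb}}$.*

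*(b) We have $\bar\Sigma^{-1}\preceq\Sigma^{-1}+C(1+q)s^{-1}I$.*

*(c) We have $|\bar m|\le|m|$, $\ \bar q\,|m|^2\ge q\,|\bar m|^2$, and*

$$1+\bar q\ge(1+q)\exp\left(-\frac{C|m|^2}{s(1+q)}\right).$$

*(d) If $q\le q_*$, then $\bar\Sigma\preceq\Sigma-c\Sigma^2/s$ and $\bar q\le q-c|m|^2/s$.*

*Proof.* (a) Work first in $\mathbb R^n$. Under the elite law, $g=\Sigma^{-1/2}(x-m)$ is a standard Gaussian conditioned on a convex set of probability $p$. Write its covariance as $I-\Gamma$. By (F1), $\Gamma\succeq0$. Its one-dimensional marginals have density at most $1/p$, so $\Gamma\preceq(1-c)I$. Cauchy–Schwarz gives

$$|\mathbb Eg|\le p^{-1/2},\qquad|\mathbb Eg^\top Mg-\operatorname{tr}M|\le(2/p)^{1/2}\|M\|_F$$

for symmetric $M$. Hence $\|\Gamma\|_F\le C$.

The matrix $\bar\Gamma=I-\Sigma^{-1/2}\bar\Sigma\Sigma^{-1/2}$ is $\alpha$ times the block-diagonal part of $\Gamma$, so it obeys the same bounds. The product of ratios of minors equals $\det(I-V^\top\bar\Gamma V)$ for some $V$ with $kb$ orthonormal columns. This determinant is at least $\exp(-C\operatorname{tr}V^\top\bar\Gamma V)\ge e^{-C\sqrt{kb}}$.

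For the other parts we compute the elite moments. Use an orthonormal eigenbasis of $\Sigma$ that respects the blocks, with eigenvalues $\lambda_j$, and put $\delta_j=m_j/\sqrt{\lambda_j}$. Let $\chi,\chi'$ be independent $\chi^2_2$ variables. For $X\sim\mathcal N(v,\lambda)$ and bounded measurable $\phi$,

$$\mathbb E[X\phi(X^2)]=v\,\mathbb E\phi(X^2+\lambda\chi),$$

$$\mathbb E[X^2\phi(X^2)]=\lambda\,\mathbb E\phi(X^2+\lambda\chi)+v^2\,\mathbb E\phi(X^2+\lambda\chi+\lambda\chi').$$

These identities are classical (Judge & Bock, 1978). To verify them, it suffices to take $\phi(y)=e^{-uy}$. This tilt divides both $v$ and $\lambda$ by $1+2u\lambda$, and $\mathbb Ee^{-u\lambda\chi}=(1+2u\lambda)^{-1}$.

Define

$$a_j=\Pr(Q+\lambda_j\chi\le R)/p,\qquad a_{jk}=\Pr(Q+\lambda_j\chi+\lambda_k\chi'\le R)/p .$$

Applying the identities to the independent coordinates of $x$ gives

$$\tilde m_j=a_jm_j,\qquad\tilde\Sigma_{jk}=\lambda_ja_j\mathbf 1_{j=k}+m_jm_k(a_{jk}-a_ja_k).$$

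The number $a_j$ is a nonincreasing function of $\lambda_j$. Lemma 1 and $\lambda_j\le s$ give

$$a_j\ge c,\qquad c\lambda_j/s\le1-a_j\le C\lambda_j/s .$$

The first part of Lemma 1 also applies to $Q+\lambda_k\chi'$, whose distribution function at $R$ is $pa_k\ge c$ and whose standard deviation is at least $s$. It gives $0\le1-a_{jk}/a_k\le C\lambda_j/s$. Thus $|a_{jk}-a_ja_k|\le C\lambda_j/s$, and by symmetry

$$|a_{jk}-a_ja_k|\le C\sqrt{\lambda_j\lambda_k}/s .$$

Put $h_j=\alpha(1-a_j)$. On a block, we obtain

$$\bar m_j=(1-h_j)m_j,\qquad\bar\Sigma=\operatorname{diag}\big(\lambda_j(1-h_j)\big)+E,\qquad-\frac{Cq}s\Sigma^2\preceq E\preceq\frac{Cq}s\Sigma^2. \tag{3}$$

The bound on $E$ follows from $|E_{jk}|\le C|\delta_j\delta_k|\lambda_j\lambda_k/s$, the identity $\sum_{j\in J}\delta_j^2=q$, and Cauchy–Schwarz.

(b) Since $(I-\bar\Gamma)^{-1}-I\preceq C\bar\Gamma$, we have $\bar\Sigma^{-1}-\Sigma^{-1}\preceq C\Sigma^{-1}(\Sigma-\bar\Sigma)\Sigma^{-1}$. By (3), $\Sigma-\bar\Sigma\preceq C(1+q)\Sigma^2/s$.

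(c) The first claim follows from (3). Since $\bar\Sigma\preceq\Sigma$,

$$\bar q\ge\sum_j m_j^2(1-h_j)^2/\lambda_j .$$

Both $(1-h_j)^2$ and $1/\lambda_j$ are nonincreasing in $\lambda_j$. Chebyshev's sum inequality with weights $m_j^2$ therefore gives the second claim. For the third, use $(1-h_j)^2\ge e^{-C\lambda_j/s}$ and Jensen's inequality with weights $1/(1+q)$ and $\delta_j^2/(1+q)$.

(d) For small $q_*$, the first claim follows from (3) and $h_j\ge c\lambda_j/s$. Let $e_j=Cq\lambda_j/s$, with $C$ as in (3). For small $q_*$ we have $e_j\le\min\{h_j/4,(1-h_j)/2\}$. Then

$$\bar q\le\sum_j\delta_j^2\frac{(1-h_j)^2}{1-h_j-e_j}\le\sum_j\delta_j^2(1-h_j+2e_j)\le q-\frac{c|m|^2}s. \qquad∎$$

**Lemma 3 (Refitting).** *The following hold for every block.*

*(a) We have $\mathbb E[(1+\bar q)/(1+q')]\le1-c_1d/\mu$ for a constant $c_1>0$.*

*(b) For any set $S$ of $k$ coordinates in the block, $\mathbb E(\Sigma'_S)^{-1}\preceq(1+Ck/\mu)\bar\Sigma_S^{-1}$. The corresponding minor satisfies $\mathbb E(\bar D/D')^{1/k}\le1+Ck/\mu$.*

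*(c) We have $\mathbb E|m'|^2\le|\bar m|^2+\operatorname{tr}\bar\Sigma/\mu$ and $\mathbb E\Sigma'\preceq\bar\Sigma$.*

*(d) There is a matrix $B$ as in (F3), of dimension $d+1$, with the following property. Fix $v\ne0$ and let $\xi$ be any of*

$$\frac{1+q'}{1+\bar q},\qquad\frac{v^\top\Sigma'^{-1}v}{v^\top\bar\Sigma^{-1}v},\qquad\frac{v^\top\Sigma'v}{v^\top\bar\Sigma v}.$$

*There are a sign and a unit vector $\theta$, determined before refitting, such that $\log\xi\le\pm\alpha\theta^\top B\theta+C\|B\|^2$ whenever $\|B\|\le1/4$.*

*Proof.* On the block, let $y_i=\bar\Sigma^{-1/2}(x_i-\tilde m)$, let $\hat y$ be their average, and define $B$ from the vectors $z_i=(1,y_i)$.

The vectors $g_i=\Sigma^{-1/2}(x_i-m)$ have density at most $1/p$ relative to the standard Gaussian. By Lemma 2(a) and $|\mathbb Eg_i|\le C$, we can write $z_i=L(1,g_i)$ with $\|L\|,\|L^{-1}\|\le C$. Hence (F3) applies. Note also that $|\hat y|\le\|B\|$.

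In the coordinates $\bar\Sigma^{-1/2}(x-\bar m)$, the new mean is $\alpha\hat y$ and the new covariance is

$$W=I+\alpha B_{yy}-\alpha\hat y\hat y^\top,$$

where $B_{yy}$ is the lower right block of $B$. The augmented moment matrix is

$$G=\begin{pmatrix}1&\alpha\hat y^\top\\ \alpha\hat y&W+\alpha^2\hat y\hat y^\top\end{pmatrix}=I+\alpha B-\alpha(1-\alpha)\begin{pmatrix}0&0\\0&\hat y\hat y^\top\end{pmatrix}.$$

(d) By block inversion, the first two ratios equal $\theta^\top G^{-1}\theta$, with $\theta$ proportional to $(1,-\bar\Sigma^{-1/2}\bar m)$ and $(0,\bar\Sigma^{-1/2}v)$ respectively. If $\|B\|\le1/4$, then $G^{-1}\preceq I-\alpha B+C\|B\|^2I$. The third ratio is at most $1+\alpha\theta^\top B\theta$, with $\theta$ proportional to $(0,\bar\Sigma^{1/2}v)$. Now use $\log\xi\le\xi-1$.

(a) Take the vector $\theta$ for the first ratio. Then

$$\frac{1+\bar q}{1+q'}=\min_{w^\top\theta=1}w^\top Gw .$$

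Let $u$ be the projection of $B\theta$ onto $\theta^\perp$, and choose $w=\theta-\epsilon u$. Since $G\preceq I+\alpha B$, (F3) gives

$$\mathbb E\frac{1+\bar q}{1+q'}\le1-2\epsilon\alpha\,\mathbb E|u|^2+\epsilon^2\,\mathbb E\big[(1+\|B\|)\|B\|^2\big]\le1-2\epsilon\alpha\,\mathbb E|u|^2+\frac{C\epsilon^2d}\mu .$$

It suffices to show that $\mathbb E|u|^2\ge cd/\mu$ and then take $\epsilon$ to be a small constant. For an orthonormal basis $\theta_1,\dots,\theta_d$ of $\theta^\perp$,

$$\mathbb E|u|^2=\frac1\mu\sum_{i=1}^d\operatorname{Var}\big((\theta^\top z)(\theta_i^\top z)\big).$$

Each product has the form $(r_1+v_1^\top g)(r_2+v_2^\top g)$. By the bounds on $L$, the vectors $(r_1,v_1)$ and $(r_2,v_2)$ have length at most $C$ and span a parallelogram of area at least $c$. For standard Gaussian $g$, the product has variance

$$V=|r_1v_2+r_2v_1|^2+|v_1|^2|v_2|^2+(v_1^\top v_2)^2 .$$

The squared area is

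$$|r_1v_2-r_2v_1|^2+|v_1|^2|v_2|^2-(v_1^\top v_2)^2\le V+C\sqrt V,$$

so $V\ge c$. By (F2) and the density bound $1/p$, under the elite law the product falls in any interval of sufficiently small constant length with probability at most $1/2$. Its variance under that law is therefore at least $c$.

(b) Repeat the construction on the coordinates in $S$, where the matrix inequalities of Lemma 2(a) still hold. We have

$$W^{-1}=I-(W-I)+(W-I)W^{-1}(W-I).$$

Here $-\mathbb E(W-I)\preceq I/\mu$, and $\mathbb E\|W-I\|^4\le C(k/\mu)^2$ by (F3).

Since $\Sigma'_S\succeq\alpha\hat\Sigma_S$ and $\bar\Sigma_S\preceq\Sigma_S$, the smallest eigenvalue of $W$ is at least $\alpha$ times that of the empirical covariance of the $g_i$. Their joint density is at most $p^{-\mu}$ times the Gaussian one. So (F4) gives $\Pr(\lambda_{\min}(W)\le\epsilon)\le(C\epsilon)^{\mu/4}$, and hence $\mathbb E\|W^{-1}\|^2\le C$.

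Cauchy–Schwarz now yields $\mathbb EW^{-1}\preceq(1+Ck/\mu)I$. For the minor, use $(\det W^{-1})^{1/k}\le\operatorname{tr}(W^{-1})/k$.

(c) This follows from $\mathbb Em'=\bar m$, $\operatorname{Cov}(m')=\alpha^2\tilde\Sigma/\mu$ and $\mathbb E\hat\Sigma=(1-1/\mu)\tilde\Sigma$. ∎

**Conventions for several generations.** We write $\langle X\rangle=(\prod_JX_J)^{1/b}$ for the geometric mean over blocks. It is at most the arithmetic mean, so an expectation bound valid for every block also holds for $\langle X\rangle$.

At irregular steps, we set multiplicative noise factors and martingale increments to zero. This preserves the expectation bounds, and it changes nothing on the event that all steps are regular.

We repeatedly use Ville's inequality in the following form. If nonnegative factors have conditional means at most $r$, then with probability at least $1-1/K$, the product of the first $t$ factors is at most $Kr^t$ for every $t$.

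### B.2 Proofs for the Small Population Case

*Proof of Proposition 1.* All $T$ steps are regular except with probability $2Te^{-c\mu}$. Apply Lemmas 2(a) and 3(b) with $k=d$. Except with further probability $1/n$, for all $t\le T$,

$$\|\Sigma_t\|\ge(\det\Sigma_t)^{1/n}\ge\frac{\sigma^2}{n\kappa}e^{-C\nu t}. \tag{4}$$

Project onto a top eigenvector of $\Sigma_t$. The projection of a fresh sample is Gaussian with variance $\|\Sigma_t\|$. Given a regular threshold, the projection of $m_{t+1}$ is log-concave with variance at least $c\|\Sigma_t\|/\mu$. By (F1), each of these points has squared norm below $\epsilon^2\|\Sigma_t\|/\mu$ with probability at most $C\epsilon$. Take $\epsilon=1/(nNT)$, apply a union bound, and use (4). ∎

*Proof of Theorem 1.* Suppose $\mu\le c_*d\sqrt n$, where $c_*\le1$ is chosen below. Put $\gamma=d/\mu$, so that $n^{-1/2}\le c_*\gamma$. For a large constant $K$, define

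$$T=\lceil K\log(n\kappa)/\gamma\rceil,\qquad\tau=\inf\{t\ge0:\max_Jq_{t,J}\ge n^8\}.$$

By (1), $T\le Cn^2$, and the first $T$ steps are regular except with probability $C/n$. Each step below discards a further event of probability at most $C/n$.

**Step 1: we have $\tau\le T$.** By Lemma 3(a),

$$\prod_{t<T}\left\langle\frac{1+q_{t+1}}{1+\bar q_t}\right\rangle\ge n^{-1}e^{c_1\gamma T}. \tag{5}$$

We show that selection cannot cancel this growth. Let $\epsilon\in(0,1/2)$ be a small constant.

Suppose first that $d\ge1/\epsilon$, and let $k=\lceil\epsilon d\rceil\le2\epsilon d$. On each block, let $D$ be the leading $k\times k$ minor and define

$$\omega=\frac{\operatorname{tr}\Sigma}k,\qquad U=\omega+|m|^2,\qquad\Phi=\frac{(1+q)D^{1/k}}U .$$

Since $D^{1/k}\le\omega$, we have $\Phi\le1+q$. Initially $U\le\sigma^2d(1+q)$ and $D^{1/k}\ge\sigma^2/\kappa$, so $\Phi_0\ge1/(\kappa d)$.

We claim that selection satisfies

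$$\frac{1+\bar q}{\bar U}\ge e^{-C\omega/s}\,\frac{1+q}U. \tag{6}$$

If $|m|^2\le\omega q$, this follows from the last bound of Lemma 2(c) and $\bar U\le U$. Otherwise, put $r=|\bar m|^2/|m|^2\le1$. Lemma 2(c) gives $\bar q\ge rq$, and therefore

$$\frac{1+\bar q}{\bar U}\ge\frac{1+rq}{\omega+r|m|^2}\ge\frac{1+q}{\omega+|m|^2}.$$

The last inequality is equivalent to $(1-r)(|m|^2-\omega q)\ge0$. This proves (6).

By (2), the average of $\omega/s$ over blocks is at most $\sqrt n/(kb)\le1/(\epsilon\sqrt n)$. By Lemma 2(a), selection multiplies $\langle D^{1/k}\rangle$ by at least $e^{-C/\sqrt{kb}}$. Hence

$$\langle\bar\Phi\rangle\ge e^{-C/(\epsilon\sqrt n)}\langle\Phi\rangle .$$

For refitting, Lemma 3 gives $\mathbb E[U'/\bar U]\le1+k/\mu$ and $\mathbb E(\bar D/D')^{1/k}\le1+Ck/\mu$. Apply Ville's inequality to these two sequences of factors and combine with (5):

$$\langle1+q_T\rangle\ge\langle\Phi_T\rangle\ge\frac1{n^4\kappa}\exp\left[\left(c_1-C\epsilon-\frac{Cc_*}\epsilon\right)\gamma T\right]. \tag{7}$$

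If $d<1/\epsilon$, use $|m_J|^2\le q_J\operatorname{tr}\Sigma_J$ in Lemma 2(c). By (2), selection then multiplies $\langle1+q\rangle$ by at least $e^{-Cd/\sqrt n}\ge e^{-Cc_*\gamma/\epsilon}$. So (5) directly gives the same lower bound on $\langle1+q_T\rangle$.

Choose $\epsilon$, and then $c_*$, so that the coefficient of $\gamma T$ in (7) is at least $c_1/2$. For large $K$ the bound exceeds $1+n^8$, which proves $\tau\le T$.

**Step 2: the covariance at time $\tau$ is not too small.** Since $\nu T\le C\log(n\kappa)$, (2) and (4) give $s_t\ge\sigma^2(n\kappa)^{-C}$ for $t\le T$. Put $X_t=\operatorname{tr}\Sigma_t^{-1}$ and $\xi_t=X_{t+1}/\bar X_t$. For $t<\tau$, Lemma 2(b) gives

$$X_{t+1}\le(X_t+Cn^9/s_t)\,\xi_t .$$

By Lemma 3(b), $\xi_t$ has conditional mean at most $1+C\gamma$. Apply Ville's inequality from each of the $T$ starting times. Except with probability $1/n$, every product of consecutive factors before time $T$ is at most $nTe^{C\gamma T}$. Unrolling the recursion from $X_0\le n\kappa/\sigma^2$ yields

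$$X_\tau\le(n\kappa)^C/\sigma^2. \tag{8}$$

**Step 3: the search never recovers.** Condition on the state at time $\tau$. Choose a block with $q_{\tau,J}\ge n^8$ and define the seminorm $|v|_\tau^2=v_J^\top\Sigma_{\tau,J}^{-1}v_J$.

The bound $\tilde\Sigma\preceq\Sigma$ holds at every step, regular or not, by (F1). Thus

$$\mathbb E[\Sigma_{t+1}\mid m_t,\Sigma_t]\preceq(1-\alpha/\mu)\Sigma_t .$$

Let $r_t$ be the largest distance, in this seminorm, from $m_t$ to a sample of generation $t$. Bounding the maximum by the sum gives $\mathbb Er_t^2\le Nd(1-\alpha/\mu)^{t-\tau}$. Therefore

$$\mathbb E\sum_{t\ge\tau}r_t\le\frac{2\mu\sqrt{Nd}}\alpha\le Cn^3 .$$

Except with probability $C/n$, the sum is at most $n^4/2$. Each new mean is a convex combination of the previous mean and its samples, so $|m_{t+1}-m_t|_\tau\le r_t$. It follows that every sample or mean $x$ from time $\tau$ onward satisfies $|x|_\tau\ge n^4/2$. By (8),

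$$|x|^2\ge|x|_\tau^2/X_\tau\ge\sigma^2(n\kappa)^{-C}.$$

Proposition 1 gives the same bound for the earlier points. ∎

### B.3 Proofs for the Large Population Case

*Proof of Theorem 2.* Define $\eta$ by $e^{3\eta}=1+q_*$, and assume that $q_{0,J}\le\eta$ for all $J$. Divide time into windows of length $w=\lceil K\sqrt n\log(2\kappa)\rceil$, with $K$ chosen below.

**Step 1: controlling the noise.** Take the net from (F3) in every block. Follow the ratios of Lemma 3(d) for all blocks and all net points. This gives at most $b(2\cdot9^d+1)$ sequences.

By (F3), at a given step and block, $\|B\|^2$ exceeds a prescribed small multiple of $\eta/w$ with probability at most $2\cdot9^{d+1}e^{-c\mu/w}$.

Next, fix a sequence and a starting time. Apply Ville's inequality to the exponential moment bound in (F3), with $\lambda$ a small multiple of $\mu/w$. The partial sums of $\pm\alpha\theta^\top B\theta$ over the next $w$ steps exceed $\eta/2$ with probability at most $e^{-c\mu/w}$.

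If $\mu\ge Cdw$, a union bound shows that the following holds except with probability $CnTe^{-c\mu/w}$. All steps before $T$ are regular, and in each sequence

$$\prod_{r=u}^{t-1}\xi_r\le e^\eta\le2\qquad\text{whenever }0\le u<t\le T\text{ and }t-u\le w. \tag{9}$$

The rest of the proof is deterministic on this event.

**Step 2: estimates within a window.** Reindex a window to start at time $0$. Put $\zeta_t=\log(1+q_t)$, and suppose that $\zeta_0\le2\eta$ in every block. The constants in this step do not depend on $K$.

While $q_t\le q_*$, Lemma 2(d) and $|m_J|^2\ge\lambda_{\min}(\Sigma)q_J$ give

$$\zeta_{t+1}\le(1-\beta_t)\zeta_t+\log\xi_t,\qquad\beta_t=\frac{c\,\lambda_{\min}(\Sigma_t)}{s_t}\in(0,1).$$

When this recursion is unrolled up to time $t$, the coefficients of $\log\xi_u$ are nonnegative and increase to $1$. The noise term is thus a convex combination of the tail sums $\sum_{r=u}^{t-1}\log\xi_r$. By (9),

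$$\zeta_t\le\zeta_0\prod_{u<t}(1-\beta_u)+\eta\le3\eta. \tag{10}$$

By induction, $q_{t,J}\le q_*$ throughout the window.

For a net point $v$ in block $J$, let $X_t=v^\top\Sigma_{t,J}^{-1}v$ and $Y_t=v^\top\Sigma_{t,J}v$. Lemma 2(b) gives $\bar X_t\le X_t+C/s_t$. Lemma 2(d) gives $\bar Y_t\le Y_t-cY_t^2/s_t$, and hence $1/\bar Y_t\ge1/Y_t+c/s_t$.

Put $H_t=\sum_{u<t}1/s_u$. Unroll both recursions using (9), and pass from the nets to operator norms:

$$\|\Sigma_t^{-1}\|\le C\big(\|\Sigma_0^{-1}\|+H_t\big),\qquad\|\Sigma_t\|^{-1}\ge c\big(\|\Sigma_0\|^{-1}+H_t\big). \tag{11}$$

In particular, for a constant $C_1$,

$$\operatorname{cond}(\Sigma_t)\le C_1\frac{\|\Sigma_0^{-1}\|+H_t}{\|\Sigma_0\|^{-1}+H_t}. \tag{12}$$

Since every $q_{t,J}\le1$, (2) gives $s_t^2\le6n\|\Sigma_t\|^2$. By (11), the quantity $\|\Sigma_0\|^{-1}+H_t$ therefore grows by a factor of at least $1+c/\sqrt n$ at each step. Consequently,

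$$\|\Sigma_t\|\le Ce^{-ct/\sqrt n}\|\Sigma_0\|,\qquad H_w\ge\frac{(2\kappa)^{cK}-1}{\|\Sigma_0\|}. \tag{13}$$

Finally, (11) gives

$$\sum_{t<w}\beta_t\ge c\sum_{t<w}\frac{H_{t+1}-H_t}{\|\Sigma_0^{-1}\|+H_t}\ge c\log\left(1+\frac{H_w}{\|\Sigma_0^{-1}\|}\right). \tag{14}$$

**Step 3: passing to the next window.** Suppose that the window also starts with condition number at most $\max\{\kappa,2C_1\}$. By (13), we can make $H_w/\|\Sigma_0^{-1}\|$ exceed any prescribed constant by choosing $K$ large, uniformly in $\kappa$. For large enough $K$:

- (12) gives $\operatorname{cond}(\Sigma_w)\le2C_1$;
- (14) gives $\prod_{t<w}(1-\beta_t)\le1/2$, so (10) gives $\zeta_w\le2\eta$ in every block;
- (13) gives $\|\Sigma_w\|\le e^{-cw/(2\sqrt n)}\|\Sigma_0\|$.

The first window satisfies both starting assumptions, so all windows do. In the original time index, we obtain $\|\Sigma_t\|\le C\sigma^2e^{-ct/\sqrt n}$ for all $t\le T$. Since $|m_t|^2+\operatorname{tr}\Sigma_t\le2n\|\Sigma_t\|$, the first assertion follows. After the first window, (12) bounds the condition number by $2C_1^2$, which proves the second. ∎

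*Proof of Corollary 1.* For the upper bound, apply Theorem 2 with $\mu=\Theta(d\sqrt n)$ and $T=O(\sqrt n\log(n/\varepsilon))$. The failure probability is at most $CnTe^{-cd}=o(1)$.

For the lower bound, Theorem 1 excludes $\mu\le c_*d\sqrt n$. For larger $\mu$, we have $\nu\le C/\sqrt n$. Suppose that $NT\le c'dn\log(1/\varepsilon)$ for a small constant $c'$. Then $NT\le n^3$ and $T\le(c'/c_*)\sqrt n\log(1/\varepsilon)$. By Proposition 1, with probability $1-o(1)$,

$$\min_{1\le t\le T}f(m_t)\ge\frac{\sigma^2\sqrt\varepsilon}{\kappa n^{12}}>\varepsilon\sigma^2,$$

where the last inequality uses $\varepsilon\le n^{-C}$. ∎
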